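# How Much Coverage Can Model Violations Destroy? Classical Regression Intervals with Many Random Predictors

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Nonlinearity and heteroskedasticity can invalidate the classical $t$-interval for a regression slope. We bound the damage they can do to all slopes together. Consider $n$ i.i.d. observations on $p\le\gamma n$ predictors, with $\gamma<1$. Assume bounded standardized eighth moments for the population residual and for all linear combinations of the predictors. The response is otherwise arbitrary.

We prove that the squared coverage errors of the $p$ classical intervals for the population least squares coefficients sum to at most $C\rho(1+\psi)$. Here $\rho$ measures collinearity, $\psi$ measures the variability of quadratic forms in the predictors, and $C$ depends only on $\gamma$ and the moment bound. The order $1+\psi$ cannot be improved. For independent or log-concave predictors $\psi$ is bounded. If $\rho$ is bounded too, only $O(\varepsilon^{-2})$ intervals can miss their nominal level by more than $\varepsilon$, however large $n$ and $p$ are.

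Under the same moment bounds, as $p\to\infty$, the classical band for the mean response covers the best linear approximation with asymptotically nominal marginal probability, uniformly over responses and over $n\ge p/\gamma$, if and only if $\psi=o(p)$.

## 2 Introduction

For a contrast $c^T\beta$, regression software reports the interval

$$c^T\hat\beta\ \pm\ t_{1-\alpha/2,\,n-p}\ \hat\sigma\sqrt{c^T(\mathbf X^T\mathbf X)^{-1}c}.\tag{2.1}$$

Its derivation requires a linear mean and homoskedastic Gaussian errors. Without these, $\beta$ can still be defined by least squares in the population (White, 1980), but (2.1) loses its guarantee.

(Pitkin, 2014) and (Buja et al., 2019) measure the loss by the ratio of the correct asymptotic variance to the classical one, the RAV. They show that for a single slope it can be arbitrarily large or small. Section 4.6 of (Pitkin, 2014) studies (2.1) with $c$ a fresh draw of the predictors. In one example a nominal 95% band has marginal coverage of 20%, and the link between this failure and the RAV is left open.

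These results leave a basic question unanswered. Can one response spoil all the intervals at once? We show that, under moment bounds, the possible damage is governed by the distribution of the predictors. For many familiar designs it does not grow with the number of predictors.

Earlier work falls into two groups. The first changes the procedure.

- Sandwich intervals are valid under misspecification when $p$ is small compared with $\sqrt n$ (Kuchibhotla et al., 2020). Beyond that range a bias of order $p/n$ can intervene (Mammen, 1993).
- (Chang et al., 2023) remove the leading bias and reach $p=o(n^{2/3})$, up to logarithms. They also note that this bias is controlled by the variance of the squared Mahalanobis norm, an observation our proof extends. Higher-order corrections are studied in (Chang and Kuchibhotla, 2026) and (Liu et al., 2026).
- When $p$ is proportional to $n$, the usual sandwich estimators and the pairs bootstrap can fail even for a linear mean (Cattaneo et al., 2018), (El Karoui and Purdom, 2018).

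The second group, going back to (Box and Watson, 1962), asks when the design protects the unmodified procedure. It is the closest to this paper.

- (Leeb and Steinberger, 2019) justify the $F$-test for most very low-dimensional submodels of a large linear model.
- (Shah and Bühlmann, 2019) justify the $t$-test of conditional independence when a linear model holds for the tested predictor.
- (Zhang et al., 2024) justify it for linear models with correlated errors.

Here the response may depend on every predictor in any way, and $p/n$ may be any fraction below one. To our knowledge, Theorem 4.1 is the first finite-sample normal approximation for the classical $t$-statistics in this generality.

Section 3 defines the targets and the design constants. Section 4 gives the bound and its consequences, and Section 5 gives the converse. Section 6 concludes. The longer proofs are in the appendix.

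## 3 Targets of Inference and Constants of the Design

### 3.1 The population and the sample

Let $(X,Y)$ have a joint distribution on $\mathbb R^p\times\mathbb R$. An intercept, if present, is one of the $p$ predictors. Assume that $\Sigma=E[XX^T]$ is invertible and that $P(X=0)=0$. Put

$$\beta=\Sigma^{-1}E[XY],\qquad \sigma^2=E(Y-\beta^TX)^2>0,\qquad Z=\Sigma^{-1/2}X,\qquad \delta=\frac{Y-\beta^TX}{\sigma}.$$

Then $E[ZZ^T]=I$, $E[Z\delta]=0$ and $E\delta^2=1$. The residual $\delta$ contains both nonlinearity and noise, and it may be a deterministic function of $X$. We call the law of $X$ the *design*.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm and $\|\cdot\|_r$ for the $L^r$ norm. Fix $\gamma\in(0,1)$ and $K\ge3$. The standing assumption is

$$p\le\gamma n,\qquad \|\delta\|_8\le K,\qquad \|u^TZ\|_8\le K\ \text{ for all unit vectors }u.\tag{A}$$

From $n$ i.i.d. observations form

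$$S=\sum_iZ_iZ_i^T,\qquad b=S^{-1}\sum_iZ_i\delta_i,\qquad R=\min_{v}\sum_i(\delta_i-v^TZ_i)^2,\qquad s^2=\frac R{n-p}.$$

The classical $t$-statistic for $c^T\beta$, centered at the true value, equals

$$t(u)=\frac{u^Tb}{s\sqrt{u^TS^{-1}u}},\qquad u=\frac{\Sigma^{-1/2}c}{|\Sigma^{-1/2}c|}.$$

If $S$ is singular or $s=0$, set $t(u)=\infty$ and count the interval as missing. With $F_{n-p}$ the Student distribution function, define

$$d(u)=\sup_x\big|P(t(u)\le x)-F_{n-p}(x)\big|.$$

Let $\operatorname{err}(c)$ be the coverage probability of (2.1) minus $1-\alpha$. Then $|\operatorname{err}(c)|\le2d(u)$ for every $\alpha$. All probabilities are marginal over the sampled predictors.

### 3.2 Two constants

The slope $\beta_j$ corresponds to a unit vector $u_j$, and $u_j^TZ$ is the standardized $j$th predictor adjusted for the others. Define

$$\rho=\lambda_{\max}\Big(\sum_ju_ju_j^T\Big).$$

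This is the largest eigenvalue of $\Sigma^{-1}$ rescaled to have unit diagonal. It equals 1 for orthogonal predictors and never exceeds the condition number of $\Sigma$. It is at most $k+1$ if each row of $\Sigma^{-1}$ has at most $k$ nonzero off-diagonal entries.

The second constant is

$$\psi=\sup\{\operatorname{Var}(Z^TAZ):\ A=A^T,\ |A|_F=1\}.$$

This is the second-order correlation constant of (Bobkov et al., 2020). Related conditions underlie the Marchenko–Pastur law (Bai and Zhou, 2008). The constant is unchanged by invertible linear transformations of $X$, and under (A) it is at most $K^4p$. Some examples:

- For independent standardized coordinates with fourth moments at most $m_4$, direct expansion gives $\psi\le\max(2,m_4-1)$.
- For a centered log-concave $X$ with any covariance, $\psi\le8$ (Letwin, 2026, Theorem 1.2). The moment bound on $Z$ then holds with an absolute $K$.
- Adding an intercept to a centered design raises $\psi$ to at most $\max(4,2\psi)$.
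- Gaussian predictors multiplied by a common nondegenerate random scale have $\psi$ of order $p$.

### 3.3 A bound on all RAVs together

For a square integrable $g$ with mean zero, put $M[g]=E[gZZ^T]$. Since $\operatorname{tr}(AM[g])=\operatorname{Cov}(g,Z^TAZ)$,

$$|M[g]|_F\le\sqrt\psi\,\|g\|_2.\tag{3.1}$$

For a fixed population, as $n\to\infty$, the central limit theorem gives $t(u)\Rightarrow N(0,\mathrm{RAV}(u))$, where

$$\mathrm{RAV}(u)=E[\delta^2(u^TZ)^2]=1+u^TM[\delta^2-1]\,u.\tag{3.2}$$

Because $(u^TMu)^2\le|Mu|^2$, it follows that

$$\sum_j(\mathrm{RAV}(u_j)-1)^2\le\rho\,\psi\operatorname{Var}(\delta^2).$$

Thus the slopes share a fixed budget for distortion. This calculation says nothing about coverage when $p$ is comparable to $n$. In that range $S/n$ is far from the identity and the bias of $\hat\beta$ can matter. The next section shows that a budget of the same order holds for the actual coverage.

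## 4 The Total Error of Classical Inference

### 4.1 Precise statement

A single matrix of small trace controls the error of every contrast.

**Theorem 4.1.** *Under (A) there is a positive semidefinite matrix $B$, depending on the population and on $n$, such that*

$$d(u)^2\le u^TBu\ \text{ for all unit vectors }u,\qquad \operatorname{tr}B\le C(1+\psi).$$

*The constant $C$ depends only on $K$ and $\gamma$.*

The proof is in the appendix. The matrix $B$ has at most $4\operatorname{tr}B/\varepsilon^2$ eigenvalues above $\varepsilon^2/4$. Hence there is a subspace of contrasts, of codimension at most $4C(1+\psi)/\varepsilon^2$, on which every interval (2.1) is within $\varepsilon$ of its nominal level. Below, $C$ may change from line to line.

### 4.2 Slopes

Write $\operatorname{err}_j$ for the coverage error of the interval for $\beta_j$.

**Corollary 4.2.** *Under (A),*

$$\sum_{j=1}^p\ \sup_\alpha\ \operatorname{err}_j^2\le C\rho(1+\psi).$$

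*In particular, at most $C\rho(1+\psi)/\varepsilon^2$ coefficients have $|\operatorname{err}_j|>\varepsilon$ at some level $\alpha$.*

*Proof.* We have $\sum_ju_j^TBu_j\le\rho\operatorname{tr}B$. ∎

For example, take Gaussian predictors with a bounded condition number and $p=0.9n$. For any response with $\|\delta\|_8\le K$, the number of nominal 95% intervals that cover less than 94% of the time is bounded independently of $p$.

The agreement also shows within a single data set.

**Theorem 4.3.** *Let $\hat\pi$ be the fraction of the $p$ coefficient intervals that contain their targets. Under (A),*

$$E|\hat\pi-(1-\alpha)|\le C\{\rho(1+\psi)/p\}^{1/6}.$$

### 4.3 The mean response

Let $X_0$ be an independent draw from the design. With $c=X_0$, formula (2.1) is the classical band, and its target is the best linear approximation $X_0^T\beta$. Collinearity plays no role here.

**Corollary 4.4.** *Under (A), $E[\operatorname{err}(X_0)^2]\le C(1+\psi)/p$. In particular, the marginal coverage of the band differs from $1-\alpha$ by at most $C\sqrt{(1+\psi)/p}$.*

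*Proof.* The relevant direction is $Z_0/|Z_0|$. Since $\operatorname{Var}|Z_0|^2\le\psi p$, Chebyshev's inequality gives

$$E\,d(Z_0/|Z_0|)^2\le P(|Z_0|^2<p/2)+\frac2pE[Z_0^TBZ_0]\le\frac{4\psi+2\operatorname{tr}B}p.\qquad∎$$

## 5 Which Designs Protect Classical Inference

Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$ and $\Gamma(r)=2\Phi(z/\sqrt r)-1$. For a fixed population with positive RAVs, (3.2) gives, as $n\to\infty$,

$$\operatorname{err}_j\to\Gamma(\mathrm{RAV}(u_j))-\Gamma(1),\qquad E\operatorname{err}(X_0)\to E\,\Gamma\big(\mathrm{RAV}(Z_0/|Z_0|)\big)-\Gamma(1).\tag{5.1}$$

The second limit links the band to the RAV: its coverage is determined by the distribution of the RAV in the direction of a random observation. Both limits yield lower bounds.

An *orthonormal parametrization* uses as predictors the coordinates of $Z$ in an orthonormal basis. It has $\rho=1$ and leaves $\psi$ and $K$ unchanged. Define also

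$$\psi_1=\sup\{(E|Z^TAZ-\operatorname{tr}A|)^2:\ A=A^T,\ |A|_F=1\}\le\psi.$$

**Theorem 5.1.** *There is $c_\alpha>0$ for which the following hold. All designs and responses satisfy the moment bounds in (A).*

*(a) Every design has a response and an orthonormal parametrization with $\lim_{n\to\infty}\sum_j\operatorname{err}_j^2\ge c_\alpha\psi_1$.*

*(b) For each $1\le k\le p$ there is a design with $k/4\le\psi_1\le\psi\le k/4+5$.*

*(c) For standard Gaussian predictors and each $1\le k\le p$, some response makes $k$ of the limiting errors at least $c_\alpha/\sqrt k$ in absolute value.*

By (a) and (b), the factor $1+\psi$ in Corollary 4.2 has the right order throughout the range from $1$ to $p$. By (c), the exponent in $\varepsilon^{-2}$ is also right.

**Theorem 5.2.** *Consider a sequence of designs with $p\to\infty$ that satisfy the moment bound in (A) with a common $K$. The following are equivalent.*

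*(a) $\psi/p\to0$.*

*(b) The marginal coverage of the classical band tends to $1-\alpha$, uniformly over $n\ge p/\gamma$ and over responses with $\|\delta\|_8\le K$.*

*(c) The average error $p^{-1}\sum_j|\operatorname{err}_j|$ tends to zero, uniformly over the same sample sizes and responses and over orthonormal parametrizations.*

## 6 Conclusion

Model violations can ruin a given classical interval. Under (A), and with bounded collinearity, they can ruin many only if quadratic forms in the predictors fluctuate strongly, as they do when the predictors share a random scale. The condition $\psi=o(p)$ marks the designs for which the classical band survives every response with bounded eighth moments.

The results have three limitations.

- They do not identify the exceptional coefficients, so they do not certify an interval for one coefficient chosen in advance.
- The constant $C$ has not been optimized, and it may be very large for strongly skewed predictors such as lognormal ones.
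- The lower bounds let $n\to\infty$ for each design. They establish sharpness of the statements that are uniform in $n$, and we do not claim sharpness at each fixed ratio $p/n$.

## 7 Technical Appendix

We write $x\lesssim y$ for $x\le Cy$. Constants $c,C>0$ depend only on $K$ and $\gamma$. The Efron–Stein, bounded differences, symmetrization and contraction inequalities are used as in (Boucheron et al., 2013). Put

$$\nu=n^{-1/2},\qquad\omega=\sqrt{(1+\psi)p}\,/\,n,\qquad S_k=\sum_{i\le k}Z_iZ_i^T,$$

and note that

$$p(\nu+\omega)^2\lesssim1+\psi.\tag{7.1}$$

### 7.1 The smallest eigenvalue

The first lemma combines a resolvent identity with the small-ball method of (Koltchinskii and Mendelson, 2015). See (Yaskov, 2016) for related bounds.

**Lemma 7.1.** *There are $c_0,c>0$ such that, if $\omega\le c_0$, the event $\mathcal E=\{\lambda_{\min}(S_{n-1})\ge cn\}$ satisfies $P(\mathcal E^c)\lesssim e^{-cn}$.*

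*Proof.* Since $n\ge1/\omega$, we can make $n$ large by decreasing $c_0$. Put $c_1=(1-\gamma)/4$, $l=\lceil c_1n\rceil$ and $k=n-1-l$. For large $n$ we have $p/(k+1)\le1-2c_1$.

Let $\tau>0$ be a constant chosen below. Set $H=(S_k+\tau nI)^{-1}$ and $q=Z_{k+1}^THZ_{k+1}$. By the Sherman–Morrison formula and exchangeability,

$$E\frac q{1+q}=\frac{E\operatorname{tr}\{S_{k+1}(S_{k+1}+\tau nI)^{-1}\}}{k+1}\le1-2c_1.$$

If $c_0\le c_1\tau$, then $E|q-\operatorname{tr}H|\le\sqrt{\psi p}/(\tau n)\le c_1$. Hence $E(1+\operatorname{tr}H)^{-1}\ge c_1$, and so $P(\operatorname{tr}H\le2/c_1)\ge c_1/2$.

Replacing one row changes $\operatorname{tr}H$ by at most $1/(\tau n)$. Therefore

$$P(|\operatorname{tr}H-E\operatorname{tr}H|\ge1)\le2e^{-2\tau^2n}.$$

For large $n$, these two facts imply $\operatorname{tr}H\le C_1:=2/c_1+2$ outside an event of probability $2e^{-2\tau^2n}$. Note that $C_1$ does not depend on $\tau$.

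Condition on the first $k$ rows, with $\operatorname{tr}H\le C_1$. Let $\mathcal V$ be the set of unit vectors with $v^TS_kv\le\tau n$. Other unit vectors already satisfy the desired bound. On $\mathcal V$ we have $|H^{-1/2}v|^2\le2\tau n$.

The function $\phi(x)=\min(x^2,1)$ is 2-Lipschitz. By the Paley–Zygmund inequality, $E\phi(v^TZ)\ge c_2:=1/(8K^4)$. Apply symmetrization and contraction to the remaining $l$ rows, with independent signs $\epsilon_i$:

$$E\sup_{v\in\mathcal V}\sum_i\{E\phi(v^TZ)-\phi(v^TZ_i)\}\le4\sqrt{2\tau n}\ E\Big|H^{1/2}\sum_i\epsilon_iZ_i\Big|\le4\sqrt{2\tau nlC_1}.$$

Choose $\tau$ so that this is at most $c_2l/4$. By bounded differences, with probability at least $1-e^{-c_2^2l/8}$ we have $\sum_i(v^TZ_i)^2\ge c_2l/2$ for all $v\in\mathcal V$. ∎

If $\omega>c_0$, then $1+\psi\ge c_0^2p$. In that case Theorem 4.1 holds with $B=I$ and Theorem 4.3 is trivial. **In Sections 7.2–7.4 we therefore assume $\omega\le c_0$.**

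### 7.2 Deleting one observation

Write $(Z,\delta)$ for the last observation. Let $b'$ and $R'$ be the versions of $b$ and $R$ computed from the first $n-1$ observations. Let $E'$ and $\|\cdot\|'_r$ denote expectation and norms conditional on those observations. On $\mathcal E$ put

$$G=S_{n-1}^{-1},\qquad q=Z^TGZ,\qquad\bar q=\operatorname{tr}G,\qquad e=\delta-Z^Tb',\qquad g=1-\delta e.$$

The standard updating formulas are

$$S^{-1}=G-\frac{GZZ^TG}{1+q},\qquad b=b'+\frac{GZe}{1+q},\qquad R=R'+\frac{e^2}{1+q}.\tag{7.2}$$

On $\mathcal E$ we have $\lambda_{\max}(G)\lesssim1/n$ and $|b'|^2\lesssim n^{-1}\sum_{i<n}\delta_i^2$. From $E\delta^2=1$, $E[Z\delta]=0$ and the definition of $\psi$,

$$E'g=0,\qquad\|g\|_4'\lesssim1+|b'|,\qquad\|q-\bar q\|_2'\le\sqrt\psi\,|G|_F\lesssim\omega.\tag{7.3}$$

**Lemma 7.2.** $E|s^2-1|\lesssim\nu+\omega$.

*Proof.* Let $r_i$ be the residuals from regressing the $\delta_i$ on the $Z_i$, and let $h_{ii}$ be the leverages. Then

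$$R-(n-\operatorname{rank}S)=\sum_i\{\delta_ir_i-(1-h_{ii})\}.$$

On $\mathcal E$ the last summand is $-g/(1+q)$. Subtracting the conditionally centered variable $-g/(1+\bar q)$ and using (7.3), its conditional mean is $O((1+|b'|)\omega)$.

Off $\mathcal E$, that summand and $R-R'$ are both bounded in absolute value by $1+\sum_i\delta_i^2$. By Cauchy–Schwarz and Lemma 7.1, this event contributes an exponentially small amount to their first two moments. Also $E(p-\operatorname{rank}S)\le pP(\mathcal E^c)$.

Exchangeability now gives $|ER-(n-p)|\lesssim1+n\omega$. Since $E[e^4;\mathcal E]\lesssim1$, the Efron–Stein inequality gives $\operatorname{Var}R\le nE(R-R')^2\lesssim n$. Divide by $n-p\ge(1-\gamma)n$. ∎

### 7.3 Proof of Theorem 4.1

We use Stein's method with the smoothing device of (Bolthausen, 1984). The aim is to bound every error that depends on $u$ by a quadratic form in $u$.

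**Step 1: a regularized statistic.** Fix a unit vector $u$. Let $\bar s$ be $s$ clipped to $[1/2,2]$, and put

$$a_i=\frac{u^TS^{-1}Z_i}{\bar s\sqrt{u^TS^{-1}u}},\qquad W=\sum_ia_i\delta_i,$$

with $a_i=0$ if $S$ is singular. When $S$ is invertible, $\sum_ia_i^2=\bar s^{-2}$. The two lemmas give

$$P(W\ne t(u))+E\Big|\sum_ia_i^2-1\Big|\lesssim\nu+\omega.\tag{7.4}$$

Let $\bar d=\sup_x|P(W\le x)-\Phi(x)|$. Since $\sup_x|F_{n-p}(x)-\Phi(x)|\lesssim\nu$, we have $d(u)\le\bar d+C(\nu+\omega)$.

Fix $x$ and $\lambda\ge\nu$. Let $h$ equal 1 on $(-\infty,x]$, equal 0 on $[x+\lambda,\infty)$, and be linear in between. Let $N$ be standard normal. The bounded solution of

$$f'(r)-rf(r)=h(r)-Eh(N)$$

satisfies $|f|\le2$ and $|f'|\le2$ (Chen et al., 2011, Lemma 2.4). The equation then gives

$$|f'(r+v)-f'(r)|\le2|v|(1+|r|)+|h(r+v)-h(r)|.\tag{7.5}$$

Write $a=a_n$ and $J=a^2f'(W)-a\delta f(W)$. By exchangeability and (7.4),

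$$|Eh(W)-Eh(N)|\le n|EJ|+C(\nu+\omega).\tag{7.6}$$

**Step 2: the effect of the last observation.** On $\mathcal E$, let $\bar s'$ be $\sqrt{R'/(n-p)}$ clipped to $[1/2,2]$. Define

$$w=\frac{Gu}{\sqrt{u^TGu}},\qquad\xi=w^TZ,\qquad a_0=\frac\xi{\bar s'(1+q)},\qquad W'=\frac{u^Tb'}{\bar s'\sqrt{u^TGu}}.$$

Then $|w|\lesssim\nu$ and $\xi^2\le q$. By (7.2),

$$a=\theta a_0,\qquad W=\theta(W'+a_0e),\qquad\text{where }\ \theta=\frac{\kappa\bar s'}{\bar s},\quad\kappa^2=1+\frac{\xi^2}{1+q-\xi^2}.$$

We have $1\le\kappa^2\le1+\xi^2\le1+q$ and $0\le\bar s-\bar s'\lesssim\min(1,e^2/n)$. Put

$$\Lambda=1+|\xi|/\nu+|\delta|+|Z^Tb'|.$$

It follows that

$$|a|,\,|a_0|\le2|\xi|\le2\nu\Lambda,\qquad|\theta-1|\lesssim\min(\nu\Lambda,\nu^2\Lambda^2).\tag{7.7}$$

Define two events that depend only on the first $n-1$ observations:

$$\mathcal G_0=\mathcal E\cap\Big\{\sum_{i<n}\delta_i^2\le2n\Big\},\qquad\mathcal G=\mathcal G_0\cap\{u^TS_{n-1}u\le2n\}.$$

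Markov's inequality for the fourth moments of the centered sums gives $P(\mathcal G^c)\lesssim n^{-2}$. On $\mathcal E$ we have $E'|J|\lesssim\nu$, and always $E'|J|\lesssim1$. Hence

$$nE[|J|;\mathcal G^c]\lesssim\nu.\tag{7.8}$$

Let $y=|u^Tb'|$. On $\mathcal G$,

$$u^TGu\ge\frac1{2n},\qquad y\le|b'|\lesssim1,\qquad|W'|\lesssim y/\nu,\qquad E'\Lambda^8\lesssim1.$$

The increment $\Delta=W-W'=ae+(\theta-1)W'$ therefore satisfies, on $\mathcal G$,

$$|\Delta|\lesssim\nu\Lambda^2,\qquad|\Delta-a_0e|\lesssim\nu\Lambda^3(\nu+y).\tag{7.9}$$

**Step 3: the remainder.** On $\mathcal G$ put $J_0=a_0^2g\,f'(W')-a_0\delta f(W')$. Then

$$\begin{aligned}J-J_0={}&(a^2-a_0^2)f'(W)+a_0^2\{f'(W)-f'(W')\}-(a-a_0)\delta f(W)\\&-a_0\delta\{f(W)-f(W')-\Delta f'(W')\}-a_0\delta(\Delta-a_0e)f'(W').\end{aligned}$$

Let $D$ be the distance from $W'$ to $[x,x+\lambda]$, and put $\chi=\min(1,\lambda^2/D^2)$. For $|v|\le|\Delta|$, the difference $h(W'+v)-h(W')$ vanishes unless $|\Delta|\ge D$. Its absolute value is therefore at most

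$$\min(|\Delta|/\lambda,\ \Delta^2/D^2)\lesssim\Lambda^4(\nu/\lambda)\chi.$$

By (7.5),

$$\sup_{|v|\le|\Delta|}|f'(W'+v)-f'(W')|\lesssim\Lambda^4\{\nu+y+(\nu/\lambda)\chi\}.$$

The second and fourth terms of $J-J_0$ are at most $C\nu^2\Lambda^4$ times this supremum. By (7.7) and (7.9), the other three are at most $C\nu^2\Lambda^5(\nu+y)$. Thus on $\mathcal G$,

$$nE'|J-J_0|\lesssim\nu+y+(\nu/\lambda)\chi.\tag{7.10}$$

By (7.9), on $\mathcal G$ we have $|\Delta|\le C\nu$ with conditional probability at least $1/2$. For every interval $I$, it follows that

$$P(\mathcal G,\ W'\in I)\le2P(\operatorname{dist}(W,I)\le C\nu)\lesssim|I|+\nu+\bar d.$$

Consequently

$$E[\chi;\mathcal G]\le\sum_{k\ge0}4^{1-k}P(\mathcal G,\ D\le2^k\lambda)\lesssim\lambda+\bar d.\tag{7.11}$$

**Step 4: the two leading terms.** On $\mathcal G_0$ define

$$\mu=E'\Big[\frac{Z\delta}{1+q}\Big],\qquad M=E'[gZZ^T].$$

Neither depends on $u$. The vector $\mu$ carries the bias, and the matrix $M$ carries the error in the variance.

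Since $E[Z\delta]=0$, we may subtract $Z\delta/(1+\bar q)$ inside the expectation defining $\mu$. For every unit vector $v$, (7.3) then gives $|v^T\mu|\le K^2\|q-\bar q\|_2'$. Applying (3.1) conditionally as well, we obtain

$$|\mu|\lesssim\omega,\qquad|M|_F\lesssim\sqrt\psi.\tag{7.12}$$

On $\mathcal G$ the first leading term satisfies

$$n|E'[a_0\delta]|\le2n|w^T\mu|\lesssim n^{3/2}|u^TG\mu|.$$

For the second, use $|(1+q)^{-2}-(1+\bar q)^{-2}|\le2|q-\bar q|$ and $\|\xi^2g\|_2'\lesssim1/n$. This gives

$$n|E'[a_0^2g]|\lesssim n|w^TMw|+\omega\lesssim n|MGu|+\omega.$$

Now define

$$B_0=E\big[\,b'b'^T+n^3G\mu\mu^TG+n^2GM^2G\ ;\ \mathcal G_0\big].$$

This matrix is positive semidefinite and does not depend on $u$. By (7.12),

$$\operatorname{tr}B_0\lesssim1+n\omega^2+\psi\lesssim1+\psi.$$

Since $W'$ is determined by the first $n-1$ observations, Cauchy–Schwarz gives

$$E[y;\mathcal G]+n|E[J_0;\mathcal G]|\lesssim(u^TB_0u)^{1/2}+\omega.\tag{7.13}$$

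**Step 5: closing the inequality.** Passing from $h$ to the indicator of a half-line costs at most $\lambda$. Combining (7.6), (7.8), (7.10), (7.11) and (7.13),

$$\bar d\le C\{\nu+\omega+\lambda+(u^TB_0u)^{1/2}\}+C\frac\nu\lambda\bar d,$$

where $C\ge1$ does not depend on $\lambda$. Take $\lambda=2C\nu$ and move the last term to the left. Then

$$d(u)+\bar d\lesssim\nu+\omega+(u^TB_0u)^{1/2}.\tag{7.14}$$

By (7.1), the matrix $B=C\{B_0+(\nu+\omega)^2I\}$, with $C$ large enough, has the required properties. ∎

### 7.4 Proof of Theorem 4.3

Put $\varrho=\rho(1+\psi)/p$. We may assume $\varrho\le1$. A subscript $j$ marks the quantities of Section 7.3 for $u=u_j$.

Let $\phi$ decrease smoothly from 1 to 0 over an interval of length $\lambda\le1$, with $|\phi'|\lesssim\lambda^{-1}$ and $|\phi''|\lesssim\lambda^{-2}$. Put $T=p^{-1}\sum_j\phi(W_j)$. By (7.14), $|ET-E\phi(N)|\lesssim\sqrt\varrho$.

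Let $T'=p^{-1}\sum_j\phi(W_j')$ on $\mathcal E$, and $T'=0$ otherwise. On $\mathcal G_0$, let $\mathcal J$ be the set of indices with $u_j^TS_{n-1}u_j\le2n$. The event $\mathcal G_0^c$ and the indices outside $\mathcal J$ contribute $O(n^{-2})$ to $E(T-T')^2$. For $j\in\mathcal J$, (7.9) gives

$$\phi(W_j)-\phi(W_j')=\phi'(W_j')\frac{(w_j^TZ)\,e}{\bar s'(1+q)}+O\big(\lambda^{-2}\nu\Lambda_j^4(\nu+y_j)\big).$$

For any scalars $x_j$ we have $|\sum_jx_ju_j|^2\le\rho\sum_jx_j^2$. Also $\sum_jy_j^2\le\rho|b'|^2$. Therefore

$$\Big|\frac1p\sum_{j\in\mathcal J}\phi'(W_j')w_j\Big|\lesssim\frac\nu\lambda\sqrt{\rho/p},\qquad\frac1p\sum_jy_j\lesssim\sqrt{\rho/p}.$$

By (A) and the Efron–Stein inequality, $\operatorname{Var}T\le nE(T-T')^2\lesssim\lambda^{-4}\varrho$.

The indicator of an open or closed left half-line lies between two such functions $\phi$, whose normal expectations differ by $O(\lambda)$. Apply this at the two Student quantiles and use (7.4). The result is

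$$E|\hat\pi-(1-\alpha)|\lesssim\lambda+\lambda^{-2}\sqrt\varrho.$$

Take $\lambda=\varrho^{1/6}$. ∎

### 7.5 Proof of Theorem 5.1

For a symmetric $A$ with $|A|_F=1$, put

$$Q=Z^TAZ-\operatorname{tr}A,\qquad g=\tfrac12(\operatorname{sign}Q-E\operatorname{sign}Q),\qquad M=M[g].$$

Then $|g|\le1$ and $Eg=0$. The eigenvalues of $M$ lie in $[-1,1]$, and

$$|M|_F\ge\operatorname{tr}(AM)=\tfrac12E|Q|.$$

For $|\tau|\le1/2$ consider the response

$$Y_\tau=\sqrt{1+\tau g}\ N,\tag{7.15}$$

where $N$ is standard normal and independent of $X$. It has $\beta=0$, $\delta=Y_\tau$, $\|\delta\|_8\le3$ and $\mathrm{RAV}(u)=1+\tau u^TMu$.

(a) Choose $A$ attaining $\psi_1$, take $\tau=1/2$, and parametrize by an eigenbasis of $M$. The derivative $\Gamma'$ is bounded away from zero on $[1/2,3/2]$. By (5.1), the limit of $\sum_j\operatorname{err}_j^2$ is at least a positive multiple of $|M|_F^2\ge\psi_1/4$.

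(b) Multiply the first $k$ coordinates of a standard Gaussian vector by a common independent $V>0$, with $V^2$ uniform on $\{1/2,3/2\}$. The moment bound holds with $K=3$. Conditioning on $V$,

$$\operatorname{Var}Q\le2(3/2)^2+\tfrac14\Big(\sum_{j\le k}A_{jj}\Big)^2\le5+k/4.$$

Let $P_k$ project onto the first $k$ coordinates. For $A=P_k/\sqrt k$ we have $E|Q|\ge E|E[Q\mid V]|=\sqrt k/2$.

(c) For Gaussian $Z$ and $A=P_k/\sqrt k$, symmetry gives $M=mP_k$ with $m\sqrt k=E|Q|/2$. Here $EQ^2=2$ and $EQ^4\le60$. Hölder's inequality

$$\|Q\|_2^3\le\|Q\|_1\|Q\|_4^2\tag{7.16}$$

bounds $E|Q|$ below by an absolute constant. Apply (5.1) to $Y_{1/2}$. ∎

### 7.6 Proof of Theorem 5.2

Corollaries 4.4 and 4.2 show that (a) implies (b) and (c).

Suppose (a) fails, and pass to a subsequence on which $\psi/p$ is bounded away from zero. Diagonalizing $A$ and using (A) gives $\|Q\|_4\le2K^2\sqrt p$. By (7.16),

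$$\psi_1\ge\frac{\psi^3}{16K^8p^2},$$

so $\psi_1/p$ is also bounded away from zero. Since $|\operatorname{err}_j|\ge\operatorname{err}_j^2$, Theorem 5.1(a) shows that (c) fails.

For (b), take $g$ and $M$ from the proof of Theorem 5.1(a), and put $m=Z^TMZ/|Z|^2\in[-1,1]$. Then

$$\psi_1/4\le|M|_F^2=E[g\,Z^TMZ]\le\|m\|_2\,\big\||Z|^2\big\|_2\le K^2p\,\|m\|_2.$$

Along a further subsequence, $m$ therefore converges in distribution to a bounded variable $m_\infty$ that is not almost surely zero.

If (b) held, applying (5.1) to the responses (7.15) would give

$$E\,\Gamma(1+\tau m_\infty)=\Gamma(1)\qquad\text{for all }|\tau|\le1/2.$$

Differentiating two and four times at $\tau=0$ would force $\Gamma''(1)=\Gamma^{(4)}(1)=0$. However,

$$\Gamma'(r)=-z(2\pi)^{-1/2}r^{-3/2}e^{-z^2/(2r)},$$

so $\Gamma''(1)=\Gamma'(1)(z^2-3)/2$. This vanishes only for $z^2=3$, and in that case $\Gamma^{(4)}(1)=6\Gamma'(1)\ne0$. Hence (b) fails. ∎
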